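\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,natbib,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\dc}{d_{\mathrm{c}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\what}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}

\title{Non-asymptotic bounds for group sequential quasi-MLE with many analyses, within and beyond the normal range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We approximate, uniformly over convex sets, the joint law of the quasi-maximum likelihood estimators computed at $K$ analyses of $n$ observations. The model may be misspecified, and the data may be discrete and weakly dependent within groups. For groups of equal size, an explicit skew-symmetric law has error $O(K^{3/4}/\sqrt n)$. It is therefore valid for $K=o(n^{2/3})$, and for count data no law whose marginal densities are $O(1/(1+x^2))$ has a wider range. The normal law has error $O(K/\sqrt n)$ and, when the scores are skewed, is valid only for $K=o(n^{1/2})$. The previous bound for this problem applies to smooth test functions and is of order $K^{9/2}/\sqrt n$. The results allow unequal groups and are applied to Poisson regression with random site effects.
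\end{abstract}

\section{Introduction and background}

In a group sequential study a parameter $\theta\in\R^d$ is estimated repeatedly, after $n_1<\dots<n_K=n$ observations. The design is calibrated using the joint law of the $K$ estimators,
\[
\what\theta^K=[\what\theta_1;\dots;\what\theta_K]\in\R^q,\qquad q=dK,
\]
where semicolons denote stacking. For independent data and fixed $K$, the normal limit of the maximum likelihood estimators is due to \citet{jt}, and \citet{AB25} bounded the error of that limit. \citet[Theorem~2.2]{AB26} stated a bound for quasi-maximum likelihood estimators (QMLEs) in the sense of \citet{White}, with independent groups but dependence within groups. Their bound is for test functions with three bounded derivatives. For i.i.d.\ data in groups of equal size, its third-derivative term is of order $K^{9/2}/\sqrt n$.

This paper asks how large $K$ can be, and replaces smooth test functions by the convex distance
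\[
\dc(\xi,\zeta)=\sup\{|\PP(\xi\in A)-\PP(\zeta\in A)|:\ A\subseteq\R^q\text{ convex and Borel}\}.
\]
Let $X$ be the standardized version of $\what\theta^K$ and let $Z$ be standard normal. For equal groups, centered scores and a concave quasi-log-likelihood, our results are as follows.
\begin{enumerate}[label=(\roman*)]
\item With six moments, $\dc(X,Z^\star)\le CK^{3/4}/\sqrt n$, where $Z^\star$ is obtained from $Z$ by random sign changes that depend on the third moments of the group scores (Theorem~\ref{thm:skew}). No Cram\'er or non-lattice condition is needed.
\item With four moments, $\dc(X,Z)\le CK/\sqrt n$. The same order holds for test functions with two bounded derivatives (Theorem~\ref{thm:normal}).
\item The order $K/\sqrt n$ is exact for large $K$ in every model with skewed scores. The range $K=o(n^{2/3})$ given by (i) cannot be extended by any other approximation with suitably bounded marginal densities (Theorem~\ref{thm:lower}).
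\end{enumerate}
We impose a quantitative condition on the dependence within groups, which \citet{AB26} do not. Section~\ref{sec:counter} shows that their inequality can fail without such a condition. Our constants are free of $K$ and the group sizes but, unlike theirs, are not evaluated numerically.

\subsection{Other related literature}

Bounds for maximum likelihood estimators by Stein's method begin with \citet{AR}; see \citet{Ana} for $m$-dependent data. For independent observations, the linear part of $X$ is a sum of independent vectors in $\R^q$. Its convex distance from $Z$ is $O(K^{7/4}/\sqrt n)$ by \citet{Bentkus}, $O(K^{3/2}/\sqrt n)$ by \citet{Ling}, and $O(K^{5/4}/\sqrt n)$ up to a logarithm by \citet{FK}. The best result, and the closest to ours, is the fourth-moment inequality of \citet{Zhilova}. It gives $O(K/\sqrt n)$, and she proves that this is sharp in the worst case. So for \emph{linear} statistics of \emph{independent} data the convex bound in (ii) is known. We extend it to the QMLE and to dependent data, and (i) goes below it even in the linear independent case.

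For nonlinear statistics of independent data, \citet{CYZ} improve on \citet{SZ}; the leading term of their fourth-moment bound is here of order $K^{5/4}/\sqrt n$. Under dependence, convex-distance bounds for sums are given by \citet{Fang} and \citet{MN}, and bounds for fixed-sample estimators by \citet{HLP} and \citet{DZ}. All of these results have a normal target.

Several of our tools come from elsewhere. The law of $Z^\star$ uses the skew-symmetric construction of \citet{AC}, which \citet{DPS} applied to posterior distributions. Smoothing by a kernel with compactly supported Fourier transform is classical \citep{BR}. Lemma~\ref{lem:perimeter} is a version for general densities of the Gaussian perimeter bounds of \citet{Ball} and \citet{Nazarov}. Direction-dependent smoothing appears in \citet{Ling} and \citet{Zhilova}. The latter also combines added noise with convexity, and obtains lower bounds from tests with convex sublevel sets. Lemma~\ref{lem:laplace} uses the polymer expansion of \citet{KP} in the inductive form of \citet{Dobrushin}.

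\section{QMLEs with many analyses and dependent data}

Section~\ref{sec:notation} defines the standardized estimator and its approximation. Section~\ref{sec:counter} explains why the dependence has to be restricted. Upper and lower bounds follow in Sections~\ref{sec:upper} and~\ref{sec:lower}.

\subsection{Notation and the approximating law}\label{sec:notation}

Write $[j]=\{1,\dots,j\}$ and $n_0=0$. Group $k$ is $G_k=[n_k]\setminus[n_{k-1}]$ and has size $m_k$. Put $m_*=\min_km_k$. For postulated conditional densities $f_i$, which need not be correct, let
\[
\ell_i(\theta)=\log f_i(Y_i\mid Y_1,\dots,Y_{i-1},\theta),\qquad S(G,\theta)=\sum_{i\in G}\nabla\ell_i(\theta).
\]
The QMLE $\what\theta_k$ is a measurable maximizer of $\sum_{i\le n_k}\ell_i$ over $\Theta\subseteq\R^d$. We center at a deterministic point $\theta^*$. The natural choice is the maximizer of $\sum_{i\le n}\E\ell_i$, but the proofs do not use this property. With $|\cdot|$ the Euclidean norm, set
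\[
H_k=-\E\nabla S([n_k],\theta^*),\qquad \Sigma_k=\var S(G_k,\theta^*),\qquad Q=\max_k|\what\theta_k-\theta^*|.
\]
A subscript $k$ on a vector in $\R^q$ denotes its $k$th block of length $d$. Define $X,\mu,W\in\R^q$ by
\begin{gather*}
X_k=\Sigma_k^{-1/2}\{H_k(\what\theta_k-\theta^*)-H_{k-1}(\what\theta_{k-1}-\theta^*)\},\\
\mu_k=\Sigma_k^{-1/2}\E S(G_k,\theta^*),\qquad W_k=\Sigma_k^{-1/2}S(G_k,\theta^*)-\mu_k,
\end{gather*}
where the second term of $X_1$ is zero. Thus $X$ is the vector $\sqrt n\,J^{-1/2}(\what\theta^K-\theta^{*K})$ of \citet{AB26}, with the square root of the sandwich covariance $J$ used in their proof. It is an invertible affine image of $\what\theta^K$, and such maps preserve $\dc$. The vector $\mu$ vanishes if each group score is centered at $\theta^*$.

Consider the odd cubic polynomials
\[
L_k(x)=\tfrac16\,\E\big[(W_k\cdot x)^3-3|W_k|^2\,W_k\cdot x\big],\qquad x\in\R^d,
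\]
and let $\phi$ be the standard normal density on $\R^d$. The vector $Z^\star$ has independent blocks with densities
\begin{equation}\label{eq:star}
\pi_k^\star(x)=\phi(x)\{1+\tanh L_k(x)\}.
\end{equation}
To sample it, draw $Z\sim\mathcal N(0,\mI_q)$ and, independently for each $k$, change the sign of $Z_k$ with probability $\{1-\tanh L_k(Z_k)\}/2$.

The group sizes enter the bounds through
\[
\delta=\Big(\sum_km_k^{-1}\Big)^{1/2},\quad \eta_1=\Big(\sum_km_k^{-2}\Big)^{1/4},\quad \eta_2=\Big(\sum_kn_k^{-2/3}\Big)^{3/4},\quad \eta=\eta_1+\eta_2.
\]
These satisfy
\begin{equation}\label{eq:eta}
\eta\le6\,\delta^{1/2}m_*^{-1/4}\le6\delta.
\end{equation}
Indeed, $\eta_1^4\le\delta^2/m_*$. Also $n_k\ge km_*$, and $n_k\ge k^2/\delta^2$ by the Cauchy--Schwarz inequality. Using the first bound for $k\le\lceil\delta^2m_*\rceil$ and the second for larger $k$ gives $\sum_kn_k^{-2/3}\le7\delta^{2/3}m_*^{-1/3}$. For equal groups, $\delta=K/\sqrt n$ and $\eta_1=\delta^{1/2}m_*^{-1/4}=K^{3/4}/\sqrt n$.

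\subsection{Dependence within groups}\label{sec:counter}

An asymptotic central limit assumption does not suffice for the bound of \citet[Theorem~2.2]{AB26}. Take $K=d=1$, $n=64$, and the postulated model $\mathcal N(\theta,1)$ on $\Theta=[-2,2]$. For independent fair signs $\sigma_0,\dots,\sigma_6$, let $Y_1,\dots,Y_{64}$ be the pairwise independent variables $\sigma_0\prod_{j\in I}\sigma_j$, $I\subseteq[6]$. Continue the sequence with independent fair signs, so that the asymptotic regularity conditions hold.

In the notation of that theorem, $\tau=1$, $R_1=R_2=0$, $R_3=1/2$ and $\E Q=1/64$. For $h=\cos$ and $\eps=1$ the stated bound is $1/24+1/32<0.08$. However, $X=\sigma_0\prod_{j=1}^6(1+\sigma_j)/8$ is zero with probability $63/64$, so
\[
\E\cos X-\E\cos Z\ge62/64-e^{-1/2}>0.36.
\]
The proof there replaces one score by an independent copy, and under dependence this need not produce an exchangeable pair.

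Our conditions are listed in Appendix~\ref{app:cond}. They require independent groups, $\nu\in\{4,6\}$ moments of the scores and Hessians, and local smoothness. Within each group they require either a dependency graph of bounded degree or a cumulant bound. Below, $c$ and $C$ are positive constants that depend only on $d$ and on the constants in those conditions, unless stated otherwise.

\subsection{Non-asymptotic bounds}\label{sec:upper}

Let $\omega=\sum_km_k^{1-\nu/2}$. Thus $\omega=\delta^2$ if $\nu=4$, and $\omega=\eta_1^4$ if $\nu=6$.

\begin{theorem}\label{thm:skew}
Assume \ref{c1}--\ref{c4} and $|\mu|\le1$. Then
\[
\dc(X,\mu+Z^\star)\le C(\eta+\omega)+\PP(Q\ge r),
\]
where $r$ is the radius in \ref{c1}. If $\Theta$ is convex and the $\ell_i$ are concave, then $\PP(Q\ge r)\le C\omega$.
\end{theorem}

The proof is in Appendices~\ref{app:blocks} and~\ref{app:skew}. When $\nu=6$ the term $\omega$ can be omitted, because $\dc\le1$. Without concavity, $\PP(Q\ge r)\le\E Q/r$ plays the role of the last term in the bound of \citet{AB26}.

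Suppose that a trial continues as long as $\what\theta_k$ lies in a convex region $A_k$. Continuing past stage $k$ is then a convex event in $X$. Theorem~\ref{thm:skew} therefore bounds the error in the distribution function of the stopping stage.

For the normal approximation, let $|h|_j$ be the largest supremum norm of a partial derivative of $h$ of order $j$.

\begin{theorem}\label{thm:normal}
Assume \ref{c1}--\ref{c4} with $\nu=4$. Then
\[
\dc(X,Z)\le C\delta+|\mu|+\PP(Q\ge r),
\]
and for every twice continuously differentiable $h:\R^q\to\R$ with $|h|_0,|h|_1,|h|_2<\infty$,
\[
|\E h(X)-\E h(Z)|\le C\Big\{|h|_0\,\delta+|h|_1\sum_kn_k^{-1/2}+|h|_2\,\delta^2\Big\}+2|h|_0\{|\mu|+\PP(Q\ge r)\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:normal}. For equal groups $\sum_kn_k^{-1/2}\le2K/\sqrt n$, so the exponent of $K$ in the smooth bound falls from $9/2$ to $1$.

\subsection{Lower bounds}\label{sec:lower}

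\begin{theorem}\label{thm:lower}
\begin{enumerate}[label=(\alph*)]
\item Assume \ref{c1}--\ref{c4} with $\nu=4$, and $\mu=0$. Suppose there are $\kappa>0$ and unit vectors $v_k$ with $\E(v_k\cdot W_k)^3\ge\kappa m_k^{-1/2}$ for all $k$. Then, with constants depending also on $\kappa$,
\[
\dc(X,Z)\ge c\min(1,\delta)-Cm_*^{-1/2}-\PP(Q\ge r).
\]
The last term can be omitted if $\Theta$ is convex and the $\ell_i$ are concave.
\item Let the $Y_i$ be i.i.d.\ Poisson with mean $\theta^*=1$, and postulate the model $\mathcal N(\theta,1)$, $\theta\in\R$. Let $\zeta$ be any random vector in $\R^K$ whose coordinates have densities bounded by $a/(1+x^2)$. Then
\[
\dc(X,\zeta)\ge c_a\min(1,\eta_1^2),
\]
where $c_a>0$ depends only on $a$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The model in (b) satisfies the hypotheses of all three theorems with $\nu=6$, and $Z^\star$ is an admissible $\zeta$ because $\pi_k^\star\le2\phi$. In this model, for equal groups of size tending to infinity,
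\[
\dc(X,Z)\to0\iff K=o(n^{1/2}),\qquad \dc(X,Z^\star)\to0\iff K=o(n^{2/3}).
\]
The first threshold is caused by skewness and the second by discreteness.

\section{Poisson regression with random site effects}

\subsection{Set up}

\citet{AB26} consider Poisson regression with one random effect for each whole group. Such an effect does not average out. With $K=1$ and only an intercept, the QMLE is the logarithm of the sample mean, and it converges to the true intercept plus the random effect. We instead let each group consist of many sites.

Partition each $G_k$ into sites $\sigma$ of at most $D+1$ observations. The site effects $\gamma_\sigma$ are independent copies of a positive variable $\gamma$ with $\E\gamma=1$ and $\E\gamma^6<\infty$. Given the effects, the $Y_i$ are independent, and $Y_i$ is Poisson with mean $\gamma_\sigma e_i$ for $i\in\sigma$, where $e_i=\exp(x_i\cdot\theta_0)$. The covariates satisfy $|x_i|\le b$ and $\sum_{i\in G_k}x_ix_i^T\succeq b^{-1}m_k\mI_d$. The postulated model is Poisson regression without site effects, on a compact convex $\Theta$ with $\theta_0$ in its interior.

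\subsection{Non-asymptotic bounds}

At $\theta^*=\theta_0$ the scores are $(Y_i-e_i)x_i$. Hence $\mu=0$ and $H_k=\sum_{i\le n_k}e_ix_ix_i^T$. For $u\in\R^d$ put $A_{\sigma j}=\sum_{i\in\sigma}e_i(u\cdot x_i)^j$. Conditioning on the effects gives
\begin{align*}
u^T\Sigma_ku&=\sum_{\sigma\subseteq G_k}\{A_{\sigma2}+\var(\gamma)A_{\sigma1}^2\},\\
\E(u\cdot S(G_k,\theta_0))^3&=\sum_{\sigma\subseteq G_k}\{A_{\sigma3}+3\var(\gamma)A_{\sigma1}A_{\sigma2}+\E(\gamma-1)^3A_{\sigma1}^3\}.
\end{align*}
These formulas determine the law of $Z^\star$.

\begin{corollary}
For equal groups, and with constants depending only on $d,D,b,\Theta,\theta_0$ and the law of $\gamma$,
\[
\dc(X,Z^\star)\le CK^{3/4}/\sqrt n,\qquad \dc(X,Z)\le CK/\sqrt n.
\]
If the model has an intercept and $\E(\gamma-1)^3\ge0$, as for lognormal or gamma effects, then
\[
\dc(X,Z)\ge c\min(1,K/\sqrt n)-C\sqrt{K/n}.
\]
\end{corollary}

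\begin{proof}
The $\ell_i$ are concave, with deterministic third derivatives bounded on $\Theta$. This gives \ref{c1}. The formulas for $H_k$ and $\Sigma_k$ give \ref{c2}, and $\E\gamma^6<\infty$ gives \ref{c3} with $\nu=6$. Joining observations from the same site gives \ref{c4}(a). For the lower bound, take $u$ in the intercept direction. The third moment above is then at least $cm_k$, and the variance is at most $Cm_k$. Now apply Theorems~\ref{thm:skew}--\ref{thm:lower}.
\end{proof}

\section{Conclusions}

Over the class of convex sets, the normal approximation to the group sequential QMLE permits $o(n^{1/2})$ equally spaced analyses. A skewness correction extends this to $o(n^{2/3})$, where the discreteness of count data becomes visible. We have shown that this range is optimal, but not that the rate in Theorem~\ref{thm:skew} is: for equal groups the upper bound is of order $\eta_1$, while Theorem~\ref{thm:lower}(b) gives order $\eta_1^2$. We have not tracked the dependence on $d$ or on the degree of the graph, nor the effect of estimating $H_k$, $\Sigma_k$ and $L_k$.

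\appendix

\section{Regularity conditions}\label{app:cond}

Fix $\nu\in\{4,6\}$, $B\ge1$, $\lambda\in(0,1]$, an integer $D\ge0$, and $0<r\le\lambda/(4B)$. Let $V_i\in\R^{d'}$, $d'=d+d^2$, list the entries of $\nabla\ell_i(\theta^*)$ followed by those of $\nabla^2\ell_i(\theta^*)$. Write $\kappa_l$ for the $l$th cumulant. Matrices carry the operator norm. The following hold for all $k\in[K]$ and $i\in[n]$.

\begin{enumerate}[label=(C\arabic*)]
\item\label{c1} The closed ball of radius $r$ about $\theta^*$ lies in $\Theta$. On this ball $\ell_i$ is twice continuously differentiable and
\[
\|\nabla S(G_k,\theta)-\nabla S(G_k,\theta^*)\|\le M_k|\theta-\theta^*|,
\]
where the random variable $M_k$ satisfies $\PP(M_k>Bm_k)\le Bm_k^{1-\nu/2}$.
\item\label{c2} $H_k\succeq\lambda n_k\mI_d$ and $\Sigma_k\succeq\lambda m_k\mI_d$.
\item\label{c3} $\E|V_i|^\nu\le B$, and the $K$ families $(V_i)_{i\in G_k}$ are independent.
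\item\label{c4} One of the following holds.
\begin{enumerate}[label=(\alph*)]
\item There is a graph on $G_k$ of maximal degree at most $D$ such that $(V_i)_{i\in I}$ and $(V_i)_{i\in I'}$ are independent whenever $I,I'$ are disjoint and no edge joins them.
\item $|\kappa_l(\sum_{i\in G_k}u\cdot V_i)|\le l!\,B^lm_k$ for all $l\ge2$ and all unit vectors $u\in\R^{d'}$.
\end{enumerate}
\end{enumerate}

Condition \ref{c4}(a) covers clusters and finite-range temporal or spatial dependence. Condition \ref{c4}(b) is of the type studied by \citet{SS}, and allows dependence of unbounded range.

In the proofs we put $\eps_k=m_k^{-1/2}$, so that $\omega=\sum_k\eps_k^{\nu-2}$. The conclusions of Theorems~\ref{thm:skew} and~\ref{thm:normal} are trivial unless $\omega$ is small. In Appendices~\ref{app:blocks}--\ref{app:normal} we therefore assume $\omega\le c$. In particular every $\eps_k$ is small and $\eta_1\le1$. For complex vectors, $z\cdot w=\sum_jz_jw_j$.

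\section{Random vectors with independent blocks}\label{app:blocks}

\subsection{Neighborhoods of the boundary of a convex set}

For $s_1,\dots,s_K>0$ let $\Lambda=\mathrm{diag}(s_1\mI_d,\dots,s_K\mI_d)$. For a nonempty compact convex set $A\subset\R^q$ define the signed distance
\begin{equation}\label{eq:rho}
\rho(x)=\max_{|v|=1}\ \min_{y\in A}\ v\cdot\Lambda^{-1}(x-y).
\end{equation}
It is convex, $A=\{\rho\le0\}$, and $|\rho(x)-\rho(x')|\le|\Lambda^{-1}(x-x')|$. By inner regularity, compact convex sets suffice in the definition of $\dc$.

\begin{lemma}\label{lem:perimeter}
Let $\zeta$ have a density $p$ in the Schwartz class, and let $\Delta_k$ be the Laplacian in block $k$. Then $\rho(\zeta)$ has a density bounded by $\|\sum_ks_k^2\Delta_kp\|_1^{1/2}$.
\end{lemma}

\begin{proof}
After a linear change of variables, $\Lambda=\mI_q$. Put $M=\|\Delta p\|_1$. A maximizer in \eqref{eq:rho} is a subgradient of $\rho$, so $|\nabla\rho|=1$ almost everywhere. Let $\psi:\R\to[0,1]$ be smooth and nondecreasing, with $\psi'$ compactly supported. A mollification $\bar\rho$ of $\rho$ is convex, so $\Delta(\psi\circ\bar\rho)\ge\psi''(\bar\rho)|\nabla\bar\rho|^2$. Integrate against $p$, integrate by parts, and remove the mollification by dominated convergence. Since $\int\Delta p=0$, this gives
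\[
\E\psi''(\rho(\zeta))\le\int\psi(\rho)\,\Delta p\le M/2.
\]
Let $g$ be a smooth compactly supported probability density on $\R$, and let $f(t)=\E g(t-\rho(\zeta))$. The choice $\psi'=g(t-\cdot)$ shows that $f'(t)\ge-M/2$ for all $t$. As $f$ is a probability density,
\[
1\ge\int_0^\infty(f(t)-Mu/2)_+\,du=f(t)^2/M.
\]
Let $g$ tend to the point mass at zero.
\end{proof}

\subsection{Smoothing one block}

Fix $C_0\ge1$. Constants in the rest of this appendix depend only on $d$ and $C_0$. Call a random vector $\xi\in\R^d$ \emph{$\eps$-regular} if there is a real polynomial $P$, with $P(0)=0$ and with degree and coefficients bounded by $C_0$, such that
\begin{equation}\label{eq:regular}
\big|\E e^{w\cdot\xi}-e^{w\cdot w/2}(1+\eps P(w))\big|\le C_0\eps^{\nu-2}e^{-|w|^2/8}
\end{equation}
for all $w\in\mathbb C^d$ with $|\re w|\le1$ and $|w|\le1/(C_0\eps)$.

We associate a probability density with $\xi$. The polynomial $\wt P=\phi^{-1}P(-\nabla)\phi$ satisfies $\int\wt P\phi=0$. Fix a smooth compactly supported $\chi:\R\to[-1/4,1/4]$ with $\chi(x)=x$ near zero, and put
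\[
\pi=\phi\,\Big\{1+\chi(\eps\wt P)-\int\chi(\eps\wt P)\phi\Big\}.
\]
This is a Schwartz function. For $\eps\le1$, differentiation and the bound $|\chi(x)-x|\le Cx^4$ give
\begin{equation}\label{eq:pi}
\frac\phi2\le\pi\le\frac{3\phi}2,\qquad \Big\|\frac\pi\phi-1-\eps\wt P\Big\|_{L^2(\phi)}\le C\eps^4,\qquad \int\frac{(\Delta\pi)^2+(\dive(x\pi))^2}{\pi}\le C.
\end{equation}

Let $U\in\R^d$ be independent of $\xi$, with i.i.d.\ coordinates of density proportional to $(\sin(bx)/x)^8$, where $b$ is chosen to make the variance one. Then $U$ is symmetric, has six finite moments, and has a compactly supported characteristic function.

\begin{lemma}\label{lem:block}
There is a constant $C_1$ with the following property. Let $\xi$ be $\eps$-regular with $\eps\le c$, and put
\[
s=C_1\eps,\qquad \xi^+=\xi+sU,\qquad \bar U=U-s\xi^+.
\]
Then the law of $\xi^+$ is within $C\eps^{\nu-2}$ of $\pi$ in total variation. Moreover, there is a Borel set $\mathcal G$ with $\PP(\xi^+\notin\mathcal G)\le C\eps^{\nu-2}$ such that
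\[
\E[|\bar U|^2\mid\xi^+]\le C\ \text{ on }\{\xi^+\in\mathcal G\},\qquad \E\big[\,|\E[\bar U\mid\xi^+]|^2;\ \xi^+\in\mathcal G\big]\le C\eps^{\nu-2}.
\]
\end{lemma}

\begin{proof}
Let $g(u)$ be one of $1,u_1,\dots,u_d,|u|^2$, and let $p_g$ be the density of the signed measure $\E[g(U);\xi^+\in dy]$. Thus $p_1$ is the density of $\xi^+$, and $\E[g(U)\mid\xi^+=y]=p_g(y)/p_1(y)$. The Fourier transform of $p_g$ is $\varphi(t)\psi_g(st)$, where
\[
\varphi(t)=\E e^{it\cdot\xi},\qquad\psi_g(t)=\E[g(U)e^{it\cdot U}].
\]
Each $\psi_g$ has compact support. Choose $C_1$ so that $\psi_g(st)=0$ for $|t|\ge1/(2C_0\eps)$.

Put $\varphi^0(t)=e^{-|t|^2/2}(1+\eps P(it))$, and let $\psi_g^0$ be the Taylor polynomial of $\psi_g$ at zero of degree $\nu-3$. Let $\alpha\in\{0,1\}^d$. By \eqref{eq:regular} and Cauchy's estimates,
\[
|\partial^\alpha(\varphi-\varphi^0)(t)|\le C\eps^{\nu-2}e^{-|t|^2/16}\qquad\text{for }|t|\le1/(2C_0\eps).
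\]
Both $|g(U)||U|^{\nu-2}$ and $|g(U)U^\alpha|$ are integrable. Hence, for all $t$,
\[
|\partial_t^\alpha[\psi_g(st)]|\le C,\qquad|\partial_t^\alpha[(\psi_g-\psi_g^0)(st)]|\le C\eps^{\nu-2}(1+|t|)^{\nu-2}.
\]
It follows that $\partial_t^\alpha[\varphi(t)\psi_g(st)-\varphi^0(t)\psi_g^0(st)]$ has $L^2$ norm at most $C\eps^{\nu-2}$. The Cauchy--Schwarz inequality with weight $\prod_j(1+y_j^2)$ and Plancherel's theorem give $\|f\|_1\le C\sum_{\alpha\in\{0,1\}^d}\|\partial^\alpha\hat f\|_2$. Fourier inversion therefore yields
\[
p_g=\phi\,\{\E g(U)+\eps\Pi_g\}+b_g,\qquad\|b_g\|_1\le C\eps^{\nu-2},
\]
where the $\Pi_g$ are polynomials with bounded degrees and coefficients. Since $\psi_{u_j}^0(t)=it_j+\text{higher terms}$, we have $\eps\Pi_{u_j}(y)=sy_j+\eps^2\Pi_j'(y)$ with $\Pi_j'$ of the same kind.

For $g=1$, the polynomial $\Pi_1$ equals $\phi^{-1}P^+(-\nabla)\phi$, where
\begin{equation}\label{eq:plus}
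1+\eps P^+(w)=(1+\eps P(w))\,\psi_1^0(-isw).
\end{equation}
If $\nu=4$ then $\psi_1^0=1$, so $\Pi_1=\wt P$, and the total variation bound follows from \eqref{eq:pi}. If $\nu=6$ then $\psi_1^0(-isw)=1+s^2w\cdot w/2$, which accounts for the variance of the added noise. \emph{In that case, in the statement of this lemma and from now on, the associated density $\pi$ is the one constructed from $P^+$ in place of $P$.} The polynomial $P^+$ is real, vanishes at zero, and has bounded degree and coefficients. So \eqref{eq:pi} holds with $\wt P=\Pi_1$, and the total variation bound follows in the same way. In both cases $\eps(P^+-P)$ has coefficients $O(\eps^2)$.

Choose $\Upsilon(y)=C(1+|y|)^C\ge1$ to dominate $C_1|y|$ and all the $|\Pi_g(y)|$ and $|\Pi_j'(y)|$. Put $\bar b=\sum_g|b_g|$ and
\[
\mathcal G=\{y:\ \eps\Upsilon(y)\le1/4,\ \bar b(y)\le\phi(y)/4\}.
\]
Markov's inequality gives $\int_{\mathcal G^c}\phi\le C\eps^{\nu-2}$. By \eqref{eq:pi} and the total variation bound, also $\PP(\xi^+\notin\mathcal G)\le C\eps^{\nu-2}$. On $\mathcal G$ we have $p_1\ge\phi/2$, $p_{|u|^2}\le C\phi$ and $|sy|\le1/4$, which bounds the conditional second moment of $\bar U$. On $\mathcal G$ we also have $|p_{u_j}-sy_jp_1|\le2\eps^2\Upsilon^2\phi+\bar b$ and $\bar b^2/\phi\le\bar b$. Therefore
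\[
\sum_j\int_{\mathcal G}\frac{(p_{u_j}-sy_jp_1)^2}{p_1}\le C\eps^4+C\|\bar b\|_1\le C\eps^{\nu-2},
\]
which is the last assertion.
\end{proof}

\subsection{Removing the smoothing}

\begin{lemma}\label{lem:product}
Let $\xi\in\R^q$ have independent blocks, with $\xi_k$ being $\eps_k$-regular. Let $\pi_k$ be the density constructed from the polynomial $P^+$ in \eqref{eq:plus} for block $k$, and let $\zeta$ have density $\prod_k\pi_k(x_k)$. Then
\begin{equation}\label{eq:product}
\dc(\xi,\zeta)\le C(\eta_1+\omega).
\end{equation}
Moreover, for all $A$ and $s_1,\dots,s_K$ in \eqref{eq:rho} and all $t>0$,
\begin{equation}\label{eq:shell}
\PP(|\rho(\xi)|\le t)\le Ct\Big(\sum_ks_k^4\Big)^{1/4}+C(\eta_1+\omega).
\end{equation}
\end{lemma}

\begin{proof}
The variables $(\Delta\pi_k/\pi_k)(\zeta_k)$ are independent and centered, and have bounded variances by \eqref{eq:pi}. Lemma~\ref{lem:perimeter} thus shows that
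\begin{equation}\label{eq:density}
\rho(\zeta)\text{ has a density bounded by }C\Big(\sum_ks_k^4\Big)^{1/4}.
\end{equation}
The set $\{|\rho|\le t\}$ is a difference of two nested convex sets, so \eqref{eq:shell} follows from \eqref{eq:product} and \eqref{eq:density}.

To prove \eqref{eq:product}, take $s_k=C_1\eps_k$. Let $U,U'\in\R^q$ be independent of each other and of $\xi$, with i.i.d.\ coordinates distributed as above. Put
\[
\xi^+=\xi+\Lambda U,\qquad\xi'=\xi+\Lambda U',\qquad\xi^-=(\mI_q-\Lambda^2)\xi^+=\xi+\Lambda\bar U,
\]
where $\bar U=U-\Lambda\xi^+$.

\emph{Step 1: total variation.} By Lemma~\ref{lem:block}, both $\xi^+$ and $\xi'$ are within $C\omega$ of $\zeta$. Let $t_k=-\log(1-s_k^2)$. The derivative in $u\in[0,1]$ of the density of $(e^{-ut_k}\zeta_k)_k$ has $L^1$ norm
\[
\E\Big|\sum_kt_k\frac{\dive(x\pi_k)}{\pi_k}(\zeta_k)\Big|\le C\Big(\sum_kt_k^2\Big)^{1/2}\le C\eta_1^2,
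\]
because the summands are independent and centered. Consequently
\begin{equation}\label{eq:tv}
\dtv(\xi',\zeta)+\dtv(\xi^-,\zeta)\le C(\omega+\eta_1^2).
\end{equation}

\emph{Step 2: conditional moments.} By Lemma~\ref{lem:block} and Markov's inequality, the event
\[
\mathcal F=\Big\{\xi_k^+\in\mathcal G_k\text{ for all }k,\ \ \sum_k|\E[\bar U_k\mid\xi_k^+]|^2\le1\Big\}
\]
has probability at least $1-C\omega$. The blocks $\bar U_k$ are conditionally independent given $\xi^+$. So on $\mathcal F$ the conditional covariance of $\bar U$ is block diagonal with bounded blocks, and its conditional mean has norm at most one. Thus $\E[\bar U\bar U^T\mid\xi^+]\preceq C\mI_q$ on $\mathcal F$.

\emph{Step 3: leaving $A$.} For $x\notin A$ let $v(x)$ be the maximizer in \eqref{eq:rho}. It is the unit vector pointing from the nearest point of $\Lambda^{-1}A$ to $\Lambda^{-1}x$. Suppose $\xi^-\notin A$. Then $\xi\in A$ implies $v(\xi^-)\cdot\bar U\ge\rho(\xi^-)>0$, and $\xi'\in A$ implies $v(\xi^-)\cdot(\bar U-U')\ge\rho(\xi^-)>0$. Since $\xi^-$ is a function of $\xi^+$, Chebyshev's inequality given $\xi^+$ shows that
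\begin{align}
\PP(\xi\in A,\ \xi^-\notin A)+\PP(\xi'\in A,\ \xi^-\notin A)&\le C\omega+C\,\E\min\{1,\rho(\xi^-)^{-2}\}\nonumber\\
&\le C(\omega+\eta_1).\label{eq:leave}
\end{align}
The last step uses \eqref{eq:tv}, \eqref{eq:density} and $\int_\R\min(1,t^{-2})\,dt=4$.

\emph{Step 4: entering $A$.} Condition on $(\xi,U)$. If $\xi\notin A$, then a separating hyperplane and the symmetry of $U'$ show that $\xi'\notin A$ with probability at least $1/2$. Hence
\begin{align*}
\PP(\xi\notin A,\ \xi^-\in A)&\le2\,\PP(\xi'\notin A,\ \xi^-\in A)\\
&=2\{\PP(\xi'\in A,\ \xi^-\notin A)+\PP(\xi^-\in A)-\PP(\xi'\in A)\}.
\end{align*}
This is at most $C(\omega+\eta_1)$ by \eqref{eq:leave} and \eqref{eq:tv}. Steps 3 and 4 bound $\dc(\xi,\xi^-)$, and \eqref{eq:tv} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:skew}}\label{app:skew}

We show that the group scores are regular, also after exponential tilting. Tilting will allow us to use \eqref{eq:shell} when the width $t$ is the random size of the nonlinear part of $X$.

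\subsection{The Laplace transform of a group}

Let $T_k^\circ=\eps_k\sum_{i\in G_k}(V_i-\E V_i)$. For $2\le l<\nu$ define real homogeneous polynomials $P_{kl}$ by $\eps_k^{l-2}P_{kl}(z)=\kappa_l(z\cdot T_k^\circ)/l!$. Put $\varrho=1+\lambda^{-1/2}$.

\begin{lemma}\label{lem:laplace}
The $P_{kl}$ have bounded coefficients. There are independent random vectors $T_k$ with $\PP(T_k\ne T_k^\circ)\le C\eps_k^{\nu-2}$ such that, for $z\in\mathbb C^{d'}$ with $|\re z|\le\varrho$ and $|z|\le c/\eps_k$,
\[
\E e^{z\cdot T_k}=\exp\Big\{\sum_{l=2}^{\nu-1}\eps_k^{l-2}P_{kl}(z)+R_k(z)\Big\},\qquad|R_k(z)|\le C\eps_k^{\nu-2}(1+|z|)^\nu.
\]
\end{lemma}

\begin{proof}
We drop the index $k$. Under \ref{c4}(b) take $T=T^\circ$. Polarization gives $|\kappa_l(z\cdot T)|/l!\le m(2eB\eps|z|)^l$ for complex $z$. The cumulant series therefore converges geometrically for $|z|\le1/(4eB\eps)$. Its exponential is $\E e^{z\cdot T}$, and the lemma follows.

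Under \ref{c4}(a) let
\[
\wt V_i=(V_i-\E V_i)1\{|V_i-\E V_i|\le\sqrt m\},\qquad T=\eps\sum_{i\in G}\wt V_i.
\]
Markov's inequality gives $\PP(T\ne T^\circ)\le Cm\eps^\nu=C\eps^{\nu-2}$. A joint cumulant of order $l<\nu$ vanishes unless its indices form a connected set, which leaves at most $Cm$ index tuples. This bounds the coefficients of $P_l$. Truncation changes each joint moment of order at most $l$ by at most $C\eps^{\nu-l}$, so
\begin{equation}\label{eq:trunc}
|\kappa_l(z\cdot T)-\kappa_l(z\cdot T^\circ)|\le C\eps^{\nu-2}|z|^l,\qquad1\le l<\nu.
\end{equation}

Consider complex weights $w(\gamma)$ indexed by the nonempty connected sets $\gamma\subseteq G$, with norm
\[
\|w\|=\max_\gamma\alpha^{-|\gamma|}|w(\gamma)|,\qquad\alpha^{-1}=3(D+1)^22^{D+1}.
\]
For $I\subseteq G$ put $\Xi_I(w)=\sum_{E\subseteq I}\prod_\gamma w(\gamma)$, where the product is over the connected components of $E$. For $i\in I$,
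\[
\Xi_I=\Xi_{I\setminus\{i\}}+\sum_{\gamma:\ i\in\gamma\subseteq I}w(\gamma)\,\Xi_{I\setminus\bar\gamma},
\]
where $\bar\gamma$ consists of $\gamma$ and its neighbors. At most $(D+1)^{2l}$ connected sets of size $l$ contain $i$, as one sees by walking around a spanning tree. For $\|w\|\le1$, induction on $|I|$ now shows that no $\Xi_I$ vanishes and that
\[
\Big|\frac{\Xi_I}{\Xi_{I\setminus\{i\}}}-1\Big|\le\sum_{l\ge1}(D+1)^{2l}\alpha^l2^{(D+1)l}=\frac12.
\]
Here the induction hypothesis says that deleting one vertex from a proper subset of $I$ at most doubles $|\Xi|$. Summing the principal logarithms of $m$ successive ratios gives a holomorphic function $\Psi$ on $\{\|w\|<1\}$ with $e^\Psi=\Xi_G$, $\Psi(0)=0$ and $|\Psi|\le m$. By Cauchy's estimates, its derivatives of order at most $\nu$ have multilinear norm at most $Cm$ on $\{\|w\|\le1/2\}$.

For $t\in[0,1]$ put $F_i=e^{t\eps z\cdot\wt V_i}-1$ and $w_t(\gamma)=\E\prod_{i\in\gamma}F_i$. Expanding $\prod_i(1+F_i)$ gives $\E e^{tz\cdot T}=\Xi_G(w_t)$. Both $|F_i|$ and $|1+F_i|$ are at most $b=1+e^\varrho$. If $\eps|z|\le c$, then also
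\[
\E|F_i|\le C\eps|z|\le\beta:=(\alpha/(2b))^{D+1}.
\]
Let $|\gamma|=l$ and $0\le j\le\nu$. The $j$th derivative of $w_t(\gamma)$ is a sum of $l^j$ terms. In each term delete from $\gamma$ the differentiated indices and their neighbors. What remains contains at least $l/(D+1)-j$ pairwise nonadjacent indices. The corresponding $F_i$ are independent of one another and of the differentiated variables. By H\"older's inequality,
\[
|w_t^{(j)}(\gamma)|\le l^j(C\eps|z|)^jb^l\beta^{l/(D+1)-j}=(Cl\eps|z|/\beta)^j(\alpha/2)^l.
\]
Thus $\|w_t\|\le1/2$ and $\|w_t^{(j)}\|\le C(\eps|z|)^j$. By the chain rule, the $\nu$th derivative of $t\mapsto\Psi(w_t)$ is at most $Cm(\eps|z|)^\nu$ in modulus. Its $l$th derivative at zero is $\kappa_l(z\cdot T)$. Taylor's formula and \eqref{eq:trunc} finish the proof.
\end{proof}

\subsection{The linear term}

Write $W_k=O_k^TT_k^\circ$, where $O_k^T$ applies $(\Sigma_k/m_k)^{-1/2}$ to the first $d$ coordinates. Then $\|O_k\|\le\lambda^{-1/2}$. Put $\wt W_k=O_k^TT_k$ and $T=[T_1;\dots;T_K]$. For $a\in\R^{d'K}$ with $|a|\le1$, Lemma~\ref{lem:laplace} gives
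\begin{equation}\label{eq:mgf}
\E e^{a\cdot T}\le\exp\{C|a|^2+C\omega\}\le C.
\end{equation}
Let $\PP_a$ have density proportional to $e^{a\cdot T}$ with respect to $\PP$. The $T_k$ remain independent under $\PP_a$.

Since $\var W_k=\mI_d$, we have $P_{k2}(a_k+O_kw)-P_{k2}(a_k)=w\cdot w/2+w\cdot y_k$ for a real vector $y_k$, which is zero if $a=0$. For $|\re w|\le1$ and $\eps_k(1+|w|)\le c$, Lemma~\ref{lem:laplace} gives
\[
\E_ae^{w\cdot(\wt W_k-y_k)}=e^{w\cdot w/2+x+R},\qquad x=\sum_{l=3}^{\nu-1}\eps_k^{l-2}\{P_{kl}(a_k+O_kw)-P_{kl}(a_k)\}.
\]
Here $|x|\le C\eps_k(1+|w|)^3$ and $|R|\le C\eps_k^{\nu-2}(1+|w|)^\nu$, so $|x|+|R|\le(1+|w|^2)/4$. Now use $|e^{w\cdot w/2}|\le e^{1-|w|^2/2}$ and
\[
\Big|e^{x+R}-\sum_{l=0}^{\nu-3}\frac{x^l}{l!}\Big|\le(|R|+|x|^{\nu-2})e^{|x|+|R|}.
\]
These show that $\wt W_k-y_k$ is $\eps_k$-regular under $\PP_a$, with $\eps_kP=\sum_{l=1}^{\nu-3}x^l/l!$ and with a constant $C_0$ that does not depend on $k$ or $a$. Applying \eqref{eq:shell} to a translate of $A$ and using \eqref{eq:mgf}, we obtain
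\begin{equation}\label{eq:tilt}
\E\big[e^{a\cdot T};\ |\rho(\wt W)|\le t\big]\le Ct\Big(\sum_ks_k^4\Big)^{1/4}+C(\eta_1+\omega)
\end{equation}
for all $|a|\le1$, all $t>0$, and all $A$ and $s_1,\dots,s_K$.

Now take $a=0$, and let $\pi_k$ and $\zeta$ be as in Lemma~\ref{lem:product}. The polynomials $\eps_kP(w)$ and $\eps_kP^+(w)$ both equal $\E(w\cdot W_k)^3/6$ up to coefficients $O(\eps_k^2)$. Substituting $-\nabla$ for $w$ in this cubic and applying it to $\phi$ gives $L_k\phi$. The coefficients of $L_k$ are $O(\eps_k)$. By \eqref{eq:star}, \eqref{eq:pi} and $|\tanh x-x|\le|x|^3$,
\[
\int(\pi_k^\star-\pi_k)^2/\pi_k\le C\eps_k^4.
\]
One plus the chi-squared divergence is multiplicative over independent blocks, so
\begin{equation}\label{eq:chi}
\dtv(\zeta,Z^\star)\le(e^{C\eta_1^4}-1)^{1/2}\le C\eta_1^2.
\end{equation}
Together with \eqref{eq:product}, this gives
\begin{equation}\label{eq:linear}
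\dc(\wt W,Z^\star)\le C(\eta_1+\omega).
\end{equation}

\subsection{The nonlinear term}

Put $\bar T_0=0$ and
\[
\bar T_k=n_k^{-1/2}\sum_{j\le k}\sqrt{m_j}\,T_j,\qquad\Phi_k=1+|T_k|+|\bar T_k|+|\bar T_{k-1}|.
\]
For $k\ge1$, each coordinate of $T_k$ or $\bar T_k$ equals $a\cdot T$ for a unit vector $a$. Hence there is a set $\mathcal A_k$ of at most $6d'$ unit vectors with
\begin{equation}\label{eq:Phi}
\Phi_k^4\le C\sum_{a\in\mathcal A_k}e^{a\cdot T}.
\end{equation}
In particular $\E\Phi_k^4\le C$. Let $\mathcal E$ be the event that, for all $k$,
\[
T_k=T_k^\circ,\qquad|T_k|\le\lambda r\sqrt{m_k}/8,\qquad M_k\le Bm_k.
\]
By Lemma~\ref{lem:laplace}, Markov's inequality and \ref{c1}, $\PP(\mathcal E^c)\le C\omega$.

The next lemma shows that the linearization errors at successive analyses nearly cancel. As a result the remainder in block $k$ is of order $n_k^{-1/2}$ rather than $m_k^{-1/2}$.

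\begin{lemma}\label{lem:remainder}
Let $|\mu|\le1$ and $\Gamma=X-\mu-\wt W$. On $\mathcal E\cap\{Q<r\}$ we have $|\Gamma_k|\le C\Phi_k^2/\sqrt{n_k}$ for all $k$. If $\Theta$ is convex and the $\ell_i$ are concave, then $\mathcal E\subseteq\{Q<r\}$.
\end{lemma}

\begin{proof}
Work on $\mathcal E$. For $|u|\le r$ put $S_k(u)=S([n_k],\theta^*+u)$ and
\[
\mathcal R_k(u)=S_k(u)-S_k(0)+H_ku,\qquad\mathcal R_0=0.
\]
Since $\sqrt{n_k}|\bar T_k|\le\lambda rn_k/8$ and $r\le\lambda/(4B)$,
\begin{equation}\label{eq:gradR}
\|\nabla\mathcal R_k(u)\|\le\sqrt{n_k}|\bar T_k|+Bn_k|u|\le\lambda n_k/2.
\end{equation}
Hence $-\nabla S_k\succeq(\lambda n_k/2)\mI_d$ on the ball, and
\begin{equation}\label{eq:monotone}
|S_k(u)-S_k(u')|\ge\tfrac12\lambda n_k|u-u'|.
\end{equation}
Lemma~\ref{lem:laplace} gives $\|\Sigma_k\|\le Cm_k$, so $|\E S(G_k,\theta^*)|\le C\sqrt{m_k}|\mu_k|$. By the Cauchy--Schwarz inequality, $|S_k(0)|\le\sqrt{n_k}(|\bar T_k|+C)$.

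As $n_k$ is large, it follows that $|S_k(0)|<\lambda rn_k/4$. On the sphere $|u|=r$, the quasi-log-likelihood minus its value at $\theta^*$ is therefore at most $|S_k(0)|r-\lambda n_kr^2/4<0$. Under concavity every maximizer lies inside this sphere, which proves the second assertion.

Now suppose $Q<r$ and put $u_k=\what\theta_k-\theta^*$. Then $S_k(u_k)=0$, so \eqref{eq:monotone} gives $|u_k|\le C(1+|\bar T_k|)/\sqrt{n_k}$. Also $H_ku_k=S_k(0)+\mathcal R_k(u_k)$, and hence
\[
\Sigma_k^{1/2}\Gamma_k=\{\mathcal R_k(u_k)-\mathcal R_{k-1}(u_k)\}+\{\mathcal R_{k-1}(u_k)-\mathcal R_{k-1}(u_{k-1})\}.
\]
The function $\mathcal R_k-\mathcal R_{k-1}$ involves only group $k$, so the first bracket has norm at most
\[
\sqrt{m_k}|T_k||u_k|+Bm_k|u_k|^2\le C\Phi_k^2\sqrt{m_k/n_k}.
\]
The second bracket is absent for $k=1$. For $k\ge2$ we have $S_k(u_{k-1})=S(G_k,\theta^*+u_{k-1})$, and $\|\nabla S(G_k,\cdot)\|\le Cm_k$ on the ball. By \eqref{eq:monotone},
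\[
|u_k-u_{k-1}|\le\frac{C\Phi_k}{n_k}\Big(\sqrt{m_k}+\frac{m_k}{\sqrt{n_{k-1}}}\Big)\le C\Phi_k\sqrt{\frac{m_k}{n_kn_{k-1}}}.
\]
On the segment from $u_{k-1}$ to $u_k$, \eqref{eq:gradR} gives $\|\nabla\mathcal R_{k-1}\|\le C\Phi_k\sqrt{n_{k-1}}$. So the second bracket also has norm at most $C\Phi_k^2\sqrt{m_k/n_k}$. Finally, $\|\Sigma_k^{-1/2}\|\le(\lambda m_k)^{-1/2}$.
\end{proof}

\subsection{Completion of the proof}

Fix a nonempty compact convex set $A$, and take $s_k=\eta_2^{2/3}n_k^{-1/6}$ in \eqref{eq:rho}. Then
\[
\sum_ks_k^4=\eta_2^4,\qquad\sum_k(n_ks_k^2)^{-1}=1.
\]
By Lemma~\ref{lem:remainder}, on $\mathcal E\cap\{Q<r\}$,
\[
|\Lambda^{-1}\Gamma|^2\le F:=C\sum_k(n_ks_k^2)^{-1}\Phi_k^4.
\]
On this event, if exactly one of $\wt W$ and $X-\mu=\wt W+\Gamma$ lies in $A$, then $|\rho(\wt W)|\le\sqrt F$. By \eqref{eq:Phi} and \eqref{eq:tilt}, $\E[F;|\rho(\wt W)|\le t]\le Ct(\eta+\omega)$ for $t\ge1$. Therefore
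\[
\PP(|\rho(\wt W)|\le\sqrt F)\le\PP(|\rho(\wt W)|\le1)+\sum_{j\ge0}4^{-j}\,\E\big[F;\ |\rho(\wt W)|\le2^{j+1}\big]\le C(\eta+\omega).
\]
Thus $\dc(X-\mu,\wt W)\le C(\eta+\omega)+\PP(Q\ge r)$, and \eqref{eq:linear} gives the stated bound. Under concavity, $\PP(Q\ge r)\le\PP(\mathcal E^c)\le C\omega$.\qed

\section{Proof of Theorem~\ref{thm:normal}}\label{app:normal}

We may assume $|\mu|\le1$ and $\omega=\delta^2\le c$. The variables $\tanh L_k(Z_k)$ are independent and centered, with variances at most $C\eps_k^2$. Products of them over distinct index sets are orthogonal. The differences $\tanh L_k(Z_k)-L_k(Z_k)$ are also independent and centered, with variances at most $C\eps_k^6$. With $L=\sum_kL_k(Z_k)$, it follows that
\begin{equation}\label{eq:first}
\E L^2\le C\delta^2,\qquad\E\Big(\prod_k\{1+\tanh L_k(Z_k)\}-1-L\Big)^2\le C\delta^4.
\end{equation}
In particular $\dtv(Z^\star,Z)\le C\delta$. Since $\dtv(\mu+Z,Z)\le|\mu|$, the convex bound follows from Theorem~\ref{thm:skew} and \eqref{eq:eta}.

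For the smooth bound, Lemma~\ref{lem:remainder} and $\E\Phi_k^2\le C$ give
\[
|\E h(X)-\E h(\mu+\wt W)|\le C|h|_1\sum_kn_k^{-1/2}+2|h|_0\{C\delta^2+\PP(Q\ge r)\}.
\]
Add the independent centered noise $C_1\eps_kU_k$ to $\wt W_k$, one block at a time. By Taylor's formula this changes the expectation of $h$ by at most $C|h|_2\delta^2$ in total. By Lemma~\ref{lem:block}, \eqref{eq:chi} and \eqref{eq:first}, the smoothed version of $\mu+\wt W$ is within $C\delta+|\mu|$ of $Z$ in total variation.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Part (a)}

First suppose $\delta\le\delta_0$, a small constant. By Theorem~\ref{thm:skew} and \eqref{eq:first}, for every convex Borel set $A$,
\begin{equation}\label{eq:expansion}
\big|\PP(X\in A)-\PP(Z\in A)-\E[L;Z\in A]\big|\le C(\eta+\delta^2)+\PP(Q\ge r).
\end{equation}
The last term is not needed under concavity. Consider the convex function
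\[
f(x)=\delta^{-1}\sum_k\eps_k(e^{v_k\cdot x_k}-\sqrt e),
\]
and put $F=f(Z)$. Its summands are independent and centered, so $\E F^4\le C$. Integration by parts gives $\E[e^{v_k\cdot Z_k}L_k(Z_k)]=\sqrt e\,\E(v_k\cdot W_k)^3/6$. Hence $\E[FL]\ge\kappa\delta/6$.

Let $F_R=\max(-R,\min(F,R))$. Then $|F-F_R|\le F^2/R$, so $|\E[(F-F_R)L]|\le C\delta/R$. Since $\E L=0$, for a large constant $R$ we obtain
\[
\kappa\delta/12\le\E[F_RL]=-\int_{-R}^R\E[L;F\le t]\,dt.
\]
So $|\E[L;Z\in A]|\ge c\delta$ for one of the convex sets $A=\{f\le t\}$. By \eqref{eq:eta}, $\eta\le3u\delta+3u^{-1}m_*^{-1/2}$ for every $u>0$. Taking $u$ and $\delta_0$ small in \eqref{eq:expansion} proves the claim in this case.

Now let $\delta>\delta_0$. If $m_*^{-1/2}>\delta_0/2$, the claim is trivial for large $C$. Otherwise there is a $K'<K$ with $(\sum_{k\le K'}m_k^{-1})^{1/2}\in[\delta_0/2,\delta_0]$. Apply the first case to the first $K'$ groups. This restriction does not increase $\dc$, $m_*^{-1/2}$ or $Q$, and the claim follows.\qed

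\subsection{Part (b)}

Here $X_k=\eps_k\sum_{i\in G_k}(Y_i-1)$ takes values in $\eps_k\mathbb Z$, and $\var(X_k^2)=2+\eps_k^2\le3$. Let $\beta(t)=\{t\}(1-\{t\})$, where $\{t\}$ is the fractional part. Put $\tau=\eta_1^2$ and $w_k=\eps_k^2/\tau$, so that $\sum_kw_k^2=1$ and $\sum_kw_k\eps_k^2=\tau$. Define
\[
f_0(x)=\sum_kw_kx_k^2,\qquad f_1(x)=\sum_kw_k\big(x_k^2+\eps_k^2\beta(x_k/\eps_k)\big).
\]
The $k$th bracket is the piecewise linear interpolation of $x_k^2$ on $\eps_k\mathbb Z$. Thus $f_0$ and $f_1$ are convex, $0\le f_1-f_0\le\tau/4$, and $f_1(X)=f_0(X)$. Write $\epsilon=\dc(X,\zeta)$. Comparing the sublevel sets of $f_0$ and $f_1$ gives
\begin{equation}\label{eq:gap}
\PP(f_0(\zeta)\le t<f_1(\zeta))\le2\epsilon\qquad\text{for all }t.
\end{equation}

By the density bound, $\zeta_k/\eps_k$ lies within $u\le1/2$ of an integer with probability at most $Cau$, where $C$ is absolute. Hence $\E\beta(\zeta_k/\eps_k)\ge2b$ for some $b>0$ depending only on $a$. It follows that $\E(f_1-f_0)(\zeta)\ge2b\tau$, and therefore
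\[
\PP((f_1-f_0)(\zeta)\ge b\tau)\ge4b.
\]
Let $I$ be the closed interval with center $\E f_0(X)$ and half-length $R=(3/b)^{1/2}$. Since $\var f_0(X)\le3$, Chebyshev's inequality gives $\PP(f_0(X)\notin I)\le b$. Thus $\PP(f_0(\zeta)\notin I)\le b+2\epsilon$.

If $\epsilon>b$ we are done. Otherwise, with probability at least $b$, both $f_0(\zeta)\in I$ and $(f_1-f_0)(\zeta)\ge b\tau$. Integrating \eqref{eq:gap} over $t\in I+[0,1]$ then gives
\[
b\min(1,b\tau)\le2\epsilon(2R+1),
\]
which proves the claim.\qed

\end{document}
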